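\documentclass[letterpaper,10pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{probl}{Problem}
\newtheorem{example}{Example}

\newcommand{\Ex}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\Bsp}{B_{\mathrm{sp}}}
\newcommand{\Bcut}{B_{\mathrm{cut}}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\done}{\hfill$\blacksquare$}

\title{Sharp Product Bounds for the Connectivity of Random Graphs and Their Unions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks with unreliable links are often modeled by keeping each edge of a fixed graph independently with probability $p$. Bjorkman, Hale, Lamkin, Robinson and Thompson used Laplacian eigenvalues to bound from below the probability that such a random graph is connected. This paper proves two new bounds, valid for every finite connected graph and for arbitrary edge probabilities. The first is $\prod_{i=2}^n\big(1-(1-p)^{(1-1/i)\lambda_i}\big)$, where the $\lambda_i$ are the Laplacian eigenvalues of the fixed graph. It always exceeds the earlier bound, it dominates the bounds obtained from matrix concentration and from the interchange process, and none of its exponents can be increased. The second is a product of cut generating functions. It is exact for trees, it dominates the Esary--Proschan and tree-packing bounds, and it determines the logarithm of the connection probability within an absolute constant factor for every graph and every $p$. Both bounds are applied to unions of random graphs and evaluated on specific families.
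\end{abstract}

\section{Introduction}\label{sec:intro}
In multi-agent control and optimization, agents exchange information over links that may fail, and random graphs are a standard model for such links \cite{hatano05,mesbahi10}. Many convergence theorems require the union of the communication graphs over a time window to be connected \cite{jadbabaie03,nedic09}. To apply them to a given network, one needs the probability of connectedness for a fixed number of agents and a fixed link quality.

This question was posed by Bjorkman, Hale, Lamkin, Robinson and Thompson \cite{source}. They keep each edge of a connected graph $G$ on $n$ nodes with probability $p=1-q$, and they bound the probability $R$ of connectedness using two moments of the spectrum of the random Laplacian. We improve their main theorem in two ways. The first is the spectral bound
\begin{equation}\label{eq:intro1}
R\ \ge\ \Bsp:=\prod_{i=2}^n\left(1-q^{(1-1/i)\lambda_i}\right),
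\end{equation}
where $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ are the Laplacian eigenvalues of $G$. As $p\to0$ this inequality becomes Kirchhoff's matrix-tree formula, and for complete graphs it recovers the Erd\H{o}s--R\'enyi limit $e^{-e^{-c}}$. The second is the two-sided estimate
\begin{equation}\label{eq:intro2}
\Bcut\le R\le \Bcut^{1/165},\qquad
\Bcut:=\prod_{j=0}^\infty\Big(1+\sum_{C}q^{2^j|C|}\Big)^{-1},
\end{equation}
where $C$ runs over the nonempty edge cuts of $G$. Thus, on any graph and at any $p$, no lower bound can improve on $\Bcut$ by more than a fixed power. This includes the range in which $R$ is exponentially small.

Two other spectral bounds precede \eqref{eq:intro1}. The matrix Laplace transform method \cite{tropp12} gives $R\ge1-\sum_{i\ge2}q^{\lambda_i/2}$, which is vacuous for small $p$. Closest in form is a theorem of Alon and Kozma \cite[Theorem 1]{alonkozma}: the interchange process at time $t$ is a single $n$-cycle with probability $\frac1n\prod_{i\ge2}(1-e^{-t\lambda_i})$. The edges used must then form a connected graph, so $R\ge\frac1n\prod_{i\ge2}(1-q^{\lambda_i})$. This bound never exceeds $1/n$. Inequality \eqref{eq:intro1} implies both.

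The quantity $R$ is also known as all-terminal reliability, and classical bounds for it are surveyed in \cite{colbourn87}. They include the product over minimal cuts of Esary and Proschan \cite{esary63} and the tree-packing bounds that go back to Polesskii and Lomonosov \cite{polesskii71,lomonosov74}. The lower bound in \eqref{eq:intro2} implies these. The edge-connectivity bound of Lomonosov and Polesskii \cite{lp72} and the bounds of Ball and Provan \cite{ballprovan83} use different data, and we do not claim to exceed them on every graph. Section~\ref{sec:specific} shows that the bounds of \cite{esary63} and \cite{lp72} admit no converse like that in \eqref{eq:intro2}.

The closest published converse we know is due to Karger \cite{karger20}; see also \cite[Lemma 2.1]{cen24}. It says that the expected number of failed cuts approximates $1-R$ once $1-R$ falls below a threshold of size $n^{-O(1/\log\log n)}$. That estimate is more precise than \eqref{eq:intro2} where it applies, but it concerns only graphs that are very likely to be connected. Finally, there are randomized algorithms that estimate $1-R$ \cite{karger99} and $R$ \cite{guojerrum19} for a given input. Our aim is different, namely explicit inequalities, though we use the directed model on which \cite{guojerrum19} is based.

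Section~\ref{sec:review} fixes notation and states the problem. Sections~\ref{sec:kron} and~\ref{sec:sinks} develop the tools for \eqref{eq:intro1} and \eqref{eq:intro2}, respectively. Section~\ref{sec:main} proves the main results, compares them with earlier bounds, and treats unions. Section~\ref{sec:specific} examines specific graphs, and Section~\ref{sec:conclusion} concludes.

\section{Graph-Theoretic Background and Problem Statement}\label{sec:review}
Our proofs change edge probabilities one node at a time, so we work with weighted graphs throughout. Logarithms are natural, and $x_+=\max\{x,0\}$.

\subsection{Weighted Graphs}
Let $V$ be a set of $n$ nodes. A \emph{weighted graph} $w$ assigns a number $w_{uv}=w_{vu}\in[0,\infty)$ to each pair of distinct nodes. It is \emph{connected} if the pairs of positive weight form a connected graph. For disjoint $S,S'\subseteq V$ we write $w(S,S')=\sum_{u\in S,v\in S'}w_{uv}$.

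The \emph{Laplacian} $L$ has off-diagonal entries $-w_{uv}$ and zero row sums. Its diagonal entries are the \emph{degrees}. If $w$ is connected, its eigenvalues satisfy $0=\lambda_1(w)<\lambda_2(w)\le\dots\le\lambda_n(w)$. The matrix-tree theorem states that
\begin{equation}\label{eq:kirchhoff}
\tau(w):=\sum_{F}\prod_{uv\in F}w_{uv}=\frac1n\prod_{i=2}^n\lambda_i(w),
\end{equation}
where $F$ runs over the spanning trees on $V$. An ordinary graph is identified with its $0/1$ weights.

\subsection{Random Graphs}
\begin{defn}
The random graph $\mathcal G(w)$ contains each pair $uv$ independently with probability $1-e^{-w_{uv}}$. The probability that it is connected is denoted $R(w)$, with $R=1$ if $n=1$. \hfill$\triangle$
\end{defn}

The model $\mathcal G(G,p)$ of \cite{source} is obtained by giving weight $\log(1/q)$ to each edge of a simple graph $G$ and weight zero to all other pairs. In that case $e^{-\lambda_i(w)}=q^{\lambda_i(G)}$.

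Fix a root $r\in V$, and define
\[
g(S)=e^{-w(S,V\setminus S)},\qquad Z(w)=\frac12\sum_{S\subseteq V}g(S)=\sum_{S\subseteq V\setminus\{r\}}g(S).
\]
Here $g(S)$ is the probability that no edge leaves $S$. Hence $Z(w)=\Ex{2^{\kappa-1}}$, where $\kappa$ is the number of components of $\mathcal G(w)$. The weighted forms of our two bounds are
\begin{equation}\label{eq:defB}
\Bsp(w)=\prod_{i=2}^n\left(1-e^{-(1-1/i)\lambda_i(w)}\right),\qquad
\Bcut(w)=\prod_{j=0}^\infty\frac1{Z(2^jw)}.
\end{equation}

\subsection{Problem Statement}
\begin{probl}\label{prob}
Given a connected weighted graph $w$ on $n\ge2$ nodes, find a lower bound for $R(w)$, and determine how far it can be from the true value. \hfill$\diamond$
\end{probl}

As observed in \cite{source}, a solution also covers unions.

\begin{lem}\label{lem:union}
The union of $T$ independent samples of $\mathcal G(w)$ has the law of $\mathcal G(Tw)$.
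\end{lem}
\emph{Proof:} Distinct pairs remain independent, and $uv$ is missing from all samples with probability $e^{-Tw_{uv}}$. \done

\subsection{Differences with the Moment Bound}
We record the result to be improved, with its terms rearranged.

\begin{proposition}[{\cite[Theorem 4.2]{source}}]\label{prop:old}
Let $G$ be connected, with $n$ nodes, $m$ edges and degrees $d_1,\dots,d_n$. Put
\[
\sigma^2=(n-1)\Big(4mp-2mp^2+p^2\sum_{i=1}^n d_i^2\Big)-4m^2p^2,\qquad \rho_\ell=1-\Big(1-\frac1{n-1}\Big)^{\ell}.
\]
Then $\mathcal G(G,p)$ is connected with probability at least
\[
B_0:=\sup_{\ell\in\mathbb N,\ \ell\ge1}\frac{\big(2mp-\sigma\sqrt{\ell}/\rho_\ell\big)_+^2}{4m^2p^2+\sigma^2}.
\]
\end{proposition}

\begin{example}
Take $G=K_3$ and $p=\frac12$, the motivating example of \cite{source}. Then $R=\frac12$ and $B_0=0$, whereas $\Bsp=(1-2^{-3/2})(1-2^{-2})\approx0.485$. We will see that $B_0=0$ for every graph when $p\le\frac12$. \hfill$\lozenge$
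\end{example}

\section{Kron Reduction and Laplacian Eigenvalues}\label{sec:kron}
This section shows how the connection probability changes when a node is eliminated, and then relates the eliminations to the spectrum.

\begin{defn}
Let $v$ have degree $d>0$. The \emph{Kron reduction} of $w$ at $v$ is the weighted graph on $V\setminus\{v\}$ given by $w'_{xy}=w_{xy}+w_{xv}w_{yv}/d$. \hfill$\triangle$
\end{defn}

This is the star--mesh transformation of circuit theory. It preserves connectedness, and the Laplacian of $w'$ is the Schur complement of $L$ with respect to the entry $L_{vv}$ \cite{dorfler13}. Its degree-three case has a long history in reliability \cite{lehman63}, and it drives the induction in the proof of Aldous' spectral gap conjecture \cite{clr10}. We prove the following inequality by interpolating between $w$ and $w'$. The derivative formula used is the usual Margulis--Russo formula \cite{russo81}.

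\begin{lem}\label{lem:kron}
Let $w$ be connected with $n\ge2$, let $v$ have degree $d$, and let $w'$ be the Kron reduction at $v$. Then
\[
R(w)\ge(1-e^{-d})\,R(w').
\]
\end{lem}
\emph{Proof:}
Write $a_x=w_{xv}$ and $a(S)=\sum_{x\in S}a_x$. For $s\in(0,1]$ define weights on $V$ by
\[
w^s_{xv}=sa_x,\qquad w^s_{xy}=w_{xy}+(1-s)\frac{a_xa_y}{d}\quad(x,y\ne v),
\]
and let $f(s)=R(w^s)$. Then $f(1)=R(w)$.

Conditioning on all pairs other than $xy$ shows that $\partial R/\partial w_{xy}$ is the probability that the random graph has exactly two components, one containing $x$ and the other $y$. For nonempty $S\subseteq V\setminus\{v\}$, let $\pi_s(S)$ be the probability that the components of $\mathcal G(w^s)$ are exactly $S$ and $V\setminus S$. Since
\[
\frac{\mathrm d}{\mathrm ds}\,w^s(S,V\setminus S)=a(S)-\frac{a(S)\big(d-a(S)\big)}{d}=\frac{a(S)^2}{d},
\]
the chain rule gives
\begin{equation}\label{eq:fprime}
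f'(s)=\frac1d\sum_S\pi_s(S)\,a(S)^2.
\end{equation}

Let $C_1,\dots,C_k$ be the components of $\mathcal G(w^s)$ after $v$ is deleted, and put $Y=\prod_{i=1}^k(1-e^{-sa(C_i)})$. The whole graph is connected exactly when $v$ has an edge to every $C_i$, so $f(s)=\Ex{Y}$. Its components are $S$ and $V\setminus S$ exactly when $S=C_i$ for some $i$, and $v$ has an edge to every $C_j$ with $j\ne i$ but none to $C_i$. Thus \eqref{eq:fprime} reads
\[
f'(s)=\frac1d\,\mathbb E\Big[\sum_{i=1}^k a(C_i)^2e^{-sa(C_i)}\prod_{j\ne i}\big(1-e^{-sa(C_j)}\big)\Big].
\]
When $Y>0$, the sum inside the expectation equals
\[
Y\sum_{i=1}^k a(C_i)\,\frac{a(C_i)}{e^{sa(C_i)}-1}\ \ge\ Y\,\frac{d^2}{e^{sd}-1},
\]
because $x/(e^{sx}-1)$ is decreasing and $\sum_ia(C_i)=d$. When $Y=0$, the same lower bound is trivial. Hence $f'(s)\ge f(s)\,d/(e^{sd}-1)$, which says that $f(s)/(1-e^{-sd})$ is nondecreasing on $(0,1]$.

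It remains to find its limit at zero. We have $Y=1-e^{-sd}$ if $k=1$, and $Y\le(sd)^2$ if $k\ge2$. Moreover $\Prob{k=1}\to R(w')$ as $s\to0$. The limit is therefore $R(w')$, and the lemma follows. \done

Now label the nodes $1,\dots,n$ in any order and eliminate $1,\dots,n-1$ in turn. Let $c_i$ be the degree of node $i$ at the moment it is eliminated. We call $c_1,\dots,c_{n-1}$ the \emph{pivots}, since they are the pivots of Gaussian elimination applied to $L$.

\begin{lem}\label{lem:pivots}
If $w$ is connected and $J\subseteq\{1,\dots,n-1\}$ has $k\ge1$ elements, then
\[
\prod_{i\in J}c_i\ \ge\ \frac1{k+1}\prod_{i=2}^{k+1}\lambda_i(w)=\prod_{i=2}^{k+1}\Big(1-\frac1i\Big)\lambda_i(w).
\]
\end{lem}
\emph{Proof:}
Let $L_0$ be $L$ without its last row and column. Gaussian elimination gives $L_0^{-1}=U\,\mathrm{diag}(1/c_i)\,U^{\top}$, where $U$ is triangular with unit diagonal. Expanding by the Cauchy--Binet formula and keeping the term $J'=J$, we find
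\[
\det\big((L_0^{-1})_{JJ}\big)=\sum_{|J'|=k}(\det U_{JJ'})^2\prod_{i\in J'}\frac1{c_i}\ \ge\ \prod_{i\in J}\frac1{c_i}.
\]

Let $L^+$ be the pseudoinverse of $L$, and let $b_i=e_i-e_n$, where the $e_i$ are the standard basis vectors. The vector $x=L^+b_j$ solves $Lx=b_j$, and so does $x-x_n\mathbf 1$, whose last entry is zero. Hence $(L_0^{-1})_{ij}=x_i-x_n=b_i^\top L^+b_j$. Thus $(L_0^{-1})_{JJ}=M^\top L^+M$, where $M$ has columns $b_i$ for $i\in J$.

The matrix $M^\top M=I+\mathbf 1\mathbf 1^\top$ has determinant $k+1$. Write $M=Q(M^\top M)^{1/2}$, so that $Q$ has orthonormal columns. By eigenvalue interlacing, $\det(Q^\top L^+Q)$ is at most the product of the $k$ largest eigenvalues of $L^+$. Therefore
\[
\det\big((L_0^{-1})_{JJ}\big)\le(k+1)\prod_{i=2}^{k+1}\frac1{\lambda_i(w)}.
\]
Comparing the two estimates proves the lemma. \done

\section{Cuts and Sinks of Random Graphs}\label{sec:sinks}
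We next relate $R$ to the cut generating function $Z$. Throughout this section $w$ is connected. The first lemma compares one random graph with a union of two.

\begin{lem}\label{lem:double}
$R(2w)\le R(w)Z(w)$.
\end{lem}
\emph{Proof:}
Let $H$ and $H'$ be independent samples of $\mathcal G(w)$. For $S\subseteq V\setminus\{r\}$, let $H_S$ agree with $H'$ on the pairs between $S$ and $V\setminus S$, and with $H$ on all other pairs. Let $\mathcal A_S$ be the event that $H_S$ is connected and no edge of $H$ leaves $S$. These two conditions involve independent variables, and $H_S$ has the law of $\mathcal G(w)$. So $\Prob{\mathcal A_S}=R(w)g(S)$.

Suppose that $H\cup H'$ is connected. Choose edges of $H'$ that form a spanning tree on the components of $H$, and color this tree properly with two colors. Let $S$ be the union of the components colored differently from that of $r$. No edge of $H$ leaves $S$, and $H_S$ contains both $H$ and the chosen edges. Hence $\mathcal A_S$ occurs. Lemma~\ref{lem:union} and a union bound over $S$ complete the proof. \done

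For a converse we use a random directed multigraph $D$. For each ordered pair $(u,v)$ it has, independently, a Poisson number of arcs from $u$ to $v$ with mean $w_{uv}$. A set $S$ is \emph{closed} if no arc leaves it, which has probability $g(S)$. A \emph{sink} is a minimal nonempty closed set or, equivalently, a nonempty closed set that is strongly connected. Distinct sinks are disjoint, and whether $S$ is a sink depends only on the arcs with tail in $S$.

Let $p_S$ be the probability that $S$ is a sink. Let $N$ be the number of sinks not containing $r$, and put
\[
\nu(w)=\Ex{N}=\sum_{\emptyset\ne S\subseteq V\setminus\{r\}}p_S.
\]
Part (a) of the next lemma is classical \cite{ball80}, and sinks are the objects resampled in cluster popping \cite{gorodezky14,guojerrum19}. Parts (b) and (c) are standard for events that are either independent or mutually exclusive; compare \cite{shearer85}.

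\begin{lem}\label{lem:sinks}
The following hold.
\begin{enumerate}
\item[(a)] $R(w)=\Prob{N=0}$.
\item[(b)] $\Ex{y^N}\le e^{(y-1)\nu(w)}$ for all $y\ge1$.
\item[(c)] $\nu(w)\le\log(1/R(w))$.
\item[(d)] $\int_1^\infty\nu(tw)\,\frac{\mathrm dt}{t}\le\log(1/R(w))$.
\end{enumerate}
\end{lem}
\emph{Proof:}
(a) The event $N=0$ is the event $\mathcal E$ that every node has a directed path to $r$. Explore the set of nodes that reach $r$ by testing, one ordered pair at a time, for an arc from an undiscovered node to a discovered one. Each unordered pair is tested at most once, with success probability $1-e^{-w_{uv}}$. The set found thus has the law of the component of $r$ in $\mathcal G(w)$.

(b) Distinct overlapping sets cannot both be sinks, and disjoint sets are sinks independently. Hence $\mathbb E\binom Nk\le\nu(w)^k/k!$. Now use $y^N=\sum_k\binom Nk(y-1)^k$.

(c) For $U\subseteq V\setminus\{r\}$, let $R_U$ be the probability that no sink is contained in $U$. For $v\in U$, disjointness and independence give
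\[
R_{U\setminus\{v\}}-R_U=\sum_{S:\,v\in S\subseteq U}p_S\,R_{U\setminus S}\ \ge\ R_{U\setminus\{v\}}\sum_{S:\,v\in S\subseteq U}p_S .
\]
So $R_U\le R_{U\setminus\{v\}}\exp(-\sum_{S:\,v\in S\subseteq U}p_S)$. Removing the nodes of $V\setminus\{r\}$ one at a time counts each $S$ once, and yields $R(w)\le e^{-\nu(w)}$.

(d) We show that
\begin{equation}\label{eq:diff}
t\,\frac{\mathrm d}{\mathrm dt}R(tw)\ \ge\ \nu(tw)R(tw).
\end{equation}
Since $R(tw)\to1$ as $t\to\infty$, part (d) follows on dividing by $tR(tw)$ and integrating. By rescaling $w$, it suffices to treat $t=1$.

If $K$ is Poisson with mean $t\mu$ and $F$ is bounded, then $t\frac{\mathrm d}{\mathrm dt}\Ex{F(K)}=\Ex{K(F(K)-F(K-1))}$. Apply this to each ordered pair. The left side of \eqref{eq:diff} is then the expected number of \emph{pivotal} arcs, meaning arcs such that $\mathcal E$ holds but fails once that arc is deleted.

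For nonempty $S\subseteq V\setminus\{r\}$, let $\mathcal E_S$ be the event that $D$ restricted to $S$ is strongly connected and exactly one arc leaves $S$. On $\mathcal E\cap\mathcal E_S$ that arc is pivotal. After its deletion, $S$ is the sink containing its tail, so different sets $S$ give different arcs. It is therefore enough to prove
\begin{equation}\label{eq:ES}
\Prob{\mathcal E\cap\mathcal E_S}\ge p_S\,\Prob{\mathcal E}.
\end{equation}

Condition on all arcs with tail outside $S$. If some node cannot reach $S\cup\{r\}$, both conditional probabilities vanish. Otherwise, let $W$ be the set of nodes that reach $r$ along a path avoiding $S$, and put $a=w(S,W)$. The event $\mathcal E$ requires an arc from $S$ to $W$, so its conditional probability is at most $a$. On the other hand, $\mathcal E\cap\mathcal E_S$ occurs if $S$ is strongly connected and has exactly one outgoing arc, which ends in $W$. This has conditional probability $a\,p_S$, and \eqref{eq:ES} follows. \done

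A single sink can lie in very many closed sets. The last lemma shows that the expected number of sinks nevertheless controls the expected number of closed sets, with no dependence on $n$.

\begin{lem}\label{lem:moment}
$\log Z(w)\le\frac{135}{2}\,\nu(w)$.
\end{lem}
\emph{Proof:}
Write $\nu=\nu(w)$. Let $X$ be the number of closed sets, including $\emptyset$ and $V$, so that $\Ex X=2Z(w)$. Put $\xi=\Ex{X^2}$. For $U\subseteq V$ and $j\in\{1,2\}$ define
\[
h_j(U)=\sum_{S\subseteq U}e^{-j\,w(S,U\setminus S)}.
\]
For a function $F$ on subsets of $V$, write $\av F=\sum_{U\subseteq V}g(U)F(U)$ and $\bar F(U)=F(V\setminus U)$. Note that $\av{\bar F}=\av F$.

\emph{Step 1.} Given $S,S'\subseteq V$, let $U=S\triangle S'$. The ordered pairs that leave $S$ or leave $S'$ have total weight
\[
w(U,V\setminus U)+2w(S\setminus S',S'\setminus S)+w\big(S\cap S',V\setminus(S\cup S')\big).
\]
Summing the probability that both sets are closed, and applying the Cauchy--Schwarz inequality, gives
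\begin{equation}\label{eq:step1}
\xi=\av{h_2\bar h_1}\le\av{h_2^2}^{1/2}\av{h_1^2}^{1/2}.
\end{equation}

\emph{Step 2.} Expand $h_1(U)^2$ as a sum over $S,S'\subseteq U$, and put $P=S\triangle S'$ and $Q=U\setminus P$. A pair with one node in $P$ and one in $Q$ is separated by exactly one of $S,S'$. A pair inside $P$ or inside $Q$ is separated by both or by neither. Hence
\[
h_1(U)^2=\sum_{P\sqcup Q=U}e^{-w(P,Q)}h_2(P)h_2(Q).
\]
Summing over ordered partitions $V=P\sqcup Q\sqcup O$, with empty parts allowed, we obtain
\[
\av{h_1^2}=\sum_{P,Q,O}e^{-w(P,Q)-w(P,O)-w(Q,O)}\,h_2(P)h_2(Q).
\]
The exponential factor is symmetric in $P$ and $Q$, and $2h_2(P)h_2(Q)\le h_2(P)^2+h_2(Q)^2$. So replacing $h_2(P)h_2(Q)$ by $h_2(P)^2$ does not decrease the sum. Summing over $Q$ and $O$ then gives
\[
\av{h_1^2}\le\av{h_2^2\bar h_1}\le\av{h_2^4}^{1/2}\av{h_1^2}^{1/2},
\]
and consequently
\begin{equation}\label{eq:step2}
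\av{h_1^2}\le\av{h_2^4}.
\end{equation}

\emph{Step 3.} Let $\kappa(U)$ be the number of components of $D$ restricted to $U$, with directions ignored. Then $h_2(U)=\Ex{2^{\kappa(U)}}$, and $\kappa(U)$ is independent of the event that $U$ is closed. If $U$ is closed, each of these components is closed and contains a sink, so $\kappa(U)\le N+1$. For $k\ge1$, Jensen's inequality, the Cauchy--Schwarz inequality and Lemma~\ref{lem:sinks}(b) give
\begin{equation}\label{eq:step3}
\av{h_2^k}\le\mathbb E\Big[\sum_{U\text{ closed}}2^{k\kappa(U)}\Big]\le2^k\,\Ex{X\,2^{kN}}\le2^k\xi^{1/2}e^{(4^k-1)\nu/2}.
\end{equation}
Combining \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:step3} with $k=2,4$, we find
\[
\xi\le\big(4\xi^{1/2}e^{15\nu/2}\big)^{1/2}\big(16\xi^{1/2}e^{255\nu/2}\big)^{1/2}=8\,\xi^{1/2}e^{135\nu/2}.
\]
Since $2Z(w)\le\xi^{1/2}$, this proves $Z(w)\le4e^{135\nu/2}$.

\emph{Step 4.} We remove the factor $4$ by the tensor power trick. Glue $\ell$ copies of $w$ at the root. For the resulting graph $Z$ equals $Z(w)^\ell$. A sink that avoids $r$ lies in a single copy, so the expected number of such sinks is $\ell\nu$. Step~3 gives $Z(w)^\ell\le4e^{135\ell\nu/2}$. Take $\ell$th roots and let $\ell\to\infty$. \done

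\section{Connection Probabilities of Random Graphs and Their Unions}\label{sec:main}

\subsection{Solution to Problem \ref{prob}}
We can now prove the two main results. Recall the definitions in \eqref{eq:defB}.

\begin{thm}[Spectral bound]\label{thm:sp}
Let $w$ be connected with $n\ge2$, and let $c_1,\dots,c_{n-1}$ be the pivots for any ordering of the nodes. Then
\[
R(w)\ \ge\ \prod_{i=1}^{n-1}\big(1-e^{-c_i}\big)\ \ge\ \prod_{i=2}^n\left(1-e^{-(1-1/i)\lambda_i(w)}\right)=\Bsp(w).
\]
Moreover, $R(tw)/\Bsp(tw)\to1$ as $t\to0$. In particular, if any one of the coefficients $1-1/i$ is increased, the bound fails for $tw$ when $t$ is small.
\end{thm}
\emph{Proof:}
The first inequality is Lemma~\ref{lem:kron} applied $n-1$ times.

For the second, let $y_1\le\dots\le y_{n-1}$ be the logarithms of the pivots in increasing order, and let $x_k=\log\big(\frac{k}{k+1}\lambda_{k+1}(w)\big)$. Lemma~\ref{lem:pivots} says that $\sum_{i\le k}(x_i-y_i)\le0$ for every $k$. The function $\phi(x)=\log(1-e^{-e^x})$ has derivative $e^x/(e^{e^x}-1)$, which is positive and decreasing. By concavity,
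\[
\sum_{i=1}^{n-1}\big(\phi(x_i)-\phi(y_i)\big)\le\sum_{i=1}^{n-1}\phi'(y_i)(x_i-y_i).
\]
The coefficients $\phi'(y_i)$ are positive and nonincreasing, so summation by parts shows that the right side is at most zero.

Finally, $R(tw)=\tau(w)t^{n-1}+O(t^n)$ as $t\to0$. By \eqref{eq:kirchhoff} and $\prod_{i=2}^n(1-1/i)=1/n$, the same expansion holds for $\Bsp(tw)$. \done

\begin{thm}[Two-sided cut bound]\label{thm:cut}
For every connected $w$,
\[
\Bcut(w)\ \le\ R(w)\ \le\ \Bcut(w)^{1/165}.
\]
The first inequality is an equality when the pairs of positive weight form a tree.
\end{thm}
\emph{Proof:}
Iterating Lemma~\ref{lem:double} gives $R(w)\ge R(2^kw)\prod_{j<k}Z(2^jw)^{-1}$. Letting $k\to\infty$ proves the lower bound. For a tree, $Z(w)=\prod_e(1+e^{-w_e})$ and $R(w)=\prod_e(1-e^{-w_e})$, so equality follows from the identity
\begin{equation}\label{eq:euler}
\prod_{j=0}^\infty\big(1+x^{2^j}\big)^{-1}=1-x\qquad(0\le x<1).
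\end{equation}

For the upper bound, $Z(tw)$ is nonincreasing in $t$. Hence
\[
\log\frac1{\Bcut(w)}=\sum_{j=0}^\infty\log Z(2^jw)\le\log Z(w)+\frac1{\log2}\int_1^\infty\log Z(tw)\,\frac{\mathrm dt}t.
\]
By Lemma~\ref{lem:moment} and Lemma~\ref{lem:sinks}(c),(d), the right side is at most
\[
\frac{135}2\Big(1+\frac1{\log2}\Big)\log\frac1{R(w)}\le165\log\frac1{R(w)}.
\]
\done

\begin{rem}
The two bounds serve different purposes. Evaluating $\Bsp$ takes one eigenvalue computation, but it can be far from $R$ on graphs such as long paths. The bound $\Bcut$ is always within a fixed power of $R$, but $Z$ is a ferromagnetic Ising partition function. It is hard to compute exactly in general \cite{jerrum93}, though computable in polynomial time for planar graphs \cite{fisher66}. The constant $165$ has not been optimized. \hfill$\lozenge$
\end{rem}

\subsection{Comparison with Earlier Bounds}
In this subsection the model is $\mathcal G(G,p)$, where $G$ is simple and connected with $n\ge2$ nodes and $m$ edges, $p\in(0,1)$, and $\lambda_i=\lambda_i(G)$. We will use the fact that
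\begin{equation}\label{eq:psi}
\psi(x)=\log\frac{1-q^x}{x}=\log\Big(\log(1/q)\int_0^1q^{xt}\,\mathrm dt\Big)
\end{equation}
is decreasing and, by H\"older's inequality, convex.

\begin{thm}\label{thm:compare}
The following inequalities hold.
\begin{enumerate}
\item[(a)] $\Bsp>B_0$.
\item[(b)] $\Bsp\ge1-\sum_{i=2}^nq^{\lambda_i/2}$ and $\Bsp\ge\frac1n\prod_{i=2}^n(1-q^{\lambda_i})$.
\item[(c)] $\Bcut\ge\prod_C(1-q^{|C|})$, where $C$ runs over the minimal nonempty cuts of $G$.
\item[(d)] $\Bcut\ge(1-q^k)^{n-1}$ if $G$ has $k$ edge-disjoint spanning trees.
\end{enumerate}
\end{thm}
\emph{Proof:}
(a) Put $k=n-1$, $h=m/k\ge1$ and $z_i=1-\lambda_i/(2h)$ for $2\le i\le n$. Then $\sum_iz_i=0$. Define
\[
\alpha=\Big(\sum_iz_i^2\Big)^{1/2},\qquad\gamma=\frac{kq}{hp},\qquad y=\frac{\sigma\sqrt k}{2mp}.
\]
The identity $\sum_i\lambda_i^2=2m+\sum_id_i^2$ gives $y^2=\alpha^2+\gamma$. In Proposition~\ref{prop:old} we have $\rho_\ell\le\min\{1,\ell/k\}\le\sqrt{\ell/k}$, and therefore
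\begin{equation}\label{eq:oldupper}
B_0\le(1-y)_+^2.
\end{equation}
If $y\ge1$, then $B_0=0<\Bsp$. This case includes every $p\le\frac12$, since $m\le\binom n2$ implies $\gamma\ge q/p$.

Suppose that $y<1$. The numbers $\lambda_i/2$ have mean $h$, so Jensen's inequality for $\psi$ yields
\[
\Bsp\ge\prod_{i=2}^n\big(1-q^{\lambda_i/2}\big)\ge(1-q^h)^k\prod_{i=2}^n(1-z_i).
\]
Because $\sum_iz_i=0$ and $\alpha<1$,
\[
\sum_i\log(1-z_i)=-\sum_{j\ge2}\frac1j\sum_iz_i^j\ge-\sum_{j\ge2}\frac{\alpha^j}j\ge\log(1-\alpha).
\]
Bernoulli's inequality gives $q^{-h}=(1+p/q)^h\ge hp/q$, so $(1-q^h)^k\ge1-\gamma$. As $\alpha\le y$ and $\gamma\le y^2<y$, we conclude that $\Bsp\ge(1-\alpha)(1-\gamma)>(1-y)^2\ge B_0$.

(b) The first claim follows from $1-1/i\ge\frac12$. The second follows from $1-q^{\theta x}\ge\theta(1-q^x)$ for $\theta\in[0,1]$, together with $\prod_{i=2}^n(1-1/i)=1/n$.

(c) Every cut is a disjoint union of minimal cuts, so $Z(2^jw)\le\prod_C(1+q^{2^j|C|})$. Apply \eqref{eq:euler}.

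(d) Reveal the $k$ trees one after another. If the edges kept so far leave $\kappa$ components, the next tree contains $\kappa-1$ edges forming a spanning tree on those components. The new value of $\kappa-1$ is at most the number of these edges that fail. The final value is thus stochastically dominated by a binomial variable with parameters $n-1$ and $q^k$, which gives $Z(w)\le(1+q^k)^{n-1}$. Use this with $q^{2^j}$ in place of $q$, and apply \eqref{eq:euler}. \done

\subsection{Unions}
For $\epsilon\in(0,1)$, let $T^*(\epsilon)$ be the least $T$ for which a union of $T$ independent samples of $\mathcal G(w)$ is connected with probability at least $1-\epsilon$. Let $T_{\mathrm{sp}}(\epsilon)$ and $T_{\mathrm{cut}}(\epsilon)$ be the least positive integers $T$ with $\Bsp(Tw)\ge1-\epsilon$ and $\Bcut(Tw)\ge1-\epsilon$, respectively.

\begin{thm}\label{thm:unions}
For every connected $w$ with $n\ge2$,
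\[
T^*(\epsilon)\le T_{\mathrm{sp}}(\epsilon)\le\left\lceil\frac2{\lambda_2(w)}\log\frac{\log n+\sqrt{\log^2n+n\epsilon}}{\epsilon}\right\rceil
\]
and
\[
T^*(\epsilon)\le T_{\mathrm{cut}}(\epsilon)\le T^*(\epsilon/165).
\]
\end{thm}
\emph{Proof:}
The two left inequalities follow from Lemma~\ref{lem:union} and Theorems~\ref{thm:sp} and~\ref{thm:cut}. Put $x=T\lambda_2(w)$. Convexity gives $e^{x/i}\le1+\frac2ie^{x/2}$ for $i\ge2$, so
\begin{equation}\label{eq:tail}
1-\Bsp(Tw)\le\sum_{i=2}^ne^{-(1-1/i)x}\le ne^{-x}+2e^{-x/2}\log n.
\end{equation}
Solving a quadratic in $e^{x/2}$ shows that this is at most $\epsilon$ for the stated $T$. Finally, if $R(Tw)\ge1-\epsilon/165$, then $\Bcut(Tw)\ge R(Tw)^{165}\ge1-\epsilon$. \done

\begin{rem}
For fixed $\epsilon$ and large $n$, the quantity inside the ceiling is $(\log(n/\epsilon)+o(1))/\lambda_2(w)$. The matrix Laplace transform bound in terms of $\lambda_2$ gives $2\log((n-1)/\epsilon)/\lambda_2(w)$, so the guaranteed waiting time is asymptotically halved. \hfill$\lozenge$
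\end{rem}

\section{Results for Specific Graphs}\label{sec:specific}
We now evaluate the bounds for $\mathcal G(G,p)$ on the two families considered in \cite{source}, and then on regular graphs and cycles.

\subsection{Complete Graph}
For $K_n$, all nonzero eigenvalues equal $n$, and so
\[
\Bsp=\prod_{i=2}^n\big(1-q^{n(1-1/i)}\big),\qquad Z=\frac12\sum_{k=0}^n\binom nkq^{k(n-k)}.
\]
Table~\ref{tab} lists values for small $n$. For a larger example take $n=100$ and $p=0.9$. Then \eqref{eq:oldupper} gives $B_0<0.29$, while \eqref{eq:tail} gives $\Bsp>1-10^{-49}$.

\begin{table}[ht]
\centering
\caption{Lower bounds and exact connection probabilities for $\mathcal G(K_n,\frac12)$}
\label{tab}
\begin{tabular}{c|ccccc}
$n$ & $B_0$ \cite{source} & From \cite{alonkozma} & $\Bsp$ & $\Bcut$ & $R$\\ \hline
3 & 0 & 0.255 & 0.485 & 0.476 & 0.500\\
4 & 0 & 0.206 & 0.553 & 0.551 & 0.594\\
5 & 0 & 0.176 & 0.644 & 0.666 & 0.711\\
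6 & 0 & 0.154 & 0.732 & 0.785 & 0.815
\end{tabular}
\end{table}

Next let $p=(\log n+c)/n$ with $c$ fixed, so that $x=n\log(1/q)=\log n+c+o(1)$. The terms $e^{-(1-1/i)x}$ tend to zero uniformly. Their sum lies between $(n-1)e^{-x}$ and the right side of \eqref{eq:tail}, so it tends to $e^{-c}$. Hence
\[
\Bsp\to e^{-e^{-c}},
\]
which is the limit of $R$ found by Erd\H{o}s and R\'enyi \cite{erdos59}. By contrast, the bound of \cite{lp72} is here $(1-\eta)^n+n\eta(1-\eta)^{n-1}$ with $\eta=q^{(n-1)/2}$, and it tends to zero.

\subsection{Complete Graph Minus a Cycle}
For $n\ge5$, the nonzero eigenvalues of $K_n\setminus C_n$ are $n-2+2\cos(2\pi j/n)$ for $1\le j\le n-1$. They lie in $[n-4,n]$, so
\[
R\ge\Bsp\ge\prod_{i=2}^n\big(1-q^{(n-4)(1-1/i)}\big).
\]
At $p=(\log n+c)/n$ this again tends to $e^{-e^{-c}}$. Since $R$ is at most its value for $K_n$, the bound is asymptotically exact for this family too.

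\subsection{Regular Graphs and Cycles}
\begin{thm}
If $G$ is connected and $d$-regular with $n\ge2$, then for all $p\in(0,1)$,
\[
\frac{\tau(G)}{d^{\,n-1}}\,(1-q^d)^{n-1}\le\Bsp\le R\le(1-q^d)^{n-1}.
\]
\end{thm}
\emph{Proof:}
The $n-1$ numbers $(1-1/i)\lambda_i$ have product $\tau(G)$ and sum at most $(1-1/n)nd=(n-1)d$. The first inequality follows because the function $\psi$ in \eqref{eq:psi} is convex and decreasing. The second is Theorem~\ref{thm:sp}. The last is classical and follows from Lemma~\ref{lem:sinks}(a), since every node other than $r$ needs an outgoing arc. \done

Alon \cite{alon90} showed that connected simple $d$-regular graphs satisfy $\tau(G)^{1/n}=(1-o(1))d$ as $d\to\infty$. Thus $(\Bsp/R)^{1/n}\to1$ as $d\to\infty$, uniformly in $G$ and $p$.

Finally, take the cycle $C_n$ with $q=x/n$ for fixed $x>0$, and let $n\to\infty$. Here $Z=\frac12\big((1+q)^n+(1-q)^n\big)$, and
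\[
R\to(1+x)e^{-x},\qquad\Bcut\to\frac1{\cosh x}.
\]
The Esary--Proschan bound is $(1-q^2)^{\binom n2}$, which tends to $e^{-x^2/2}$. For large $x$ it is therefore not within any fixed power of $R$, whereas $\Bcut$ has the correct exponential rate.

\section{Conclusion}\label{sec:conclusion}
We proved two product bounds for the probability that a finite random graph, or a union of such graphs, is connected. The spectral bound improves the main theorem of \cite{source} for every graph and every edge probability, and the cut bound is optimal up to a fixed power. Both allow heterogeneous edge probabilities. Since the weights of independent random graphs add under unions, both also allow probabilities that vary in time. These were the two extensions proposed in \cite{source}. It remains to find the best exponent in Theorem~\ref{thm:cut}, and to decide whether the coefficients $1-1/i$ in Theorem~\ref{thm:sp} can all be replaced by their geometric mean $n^{-1/(n-1)}$.

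\end{document}
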